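\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\A{{\bf A}}\def\B{{\bf B}}\def\C{{\bf C}}\def\D{{\bf D}}\def\G{{\bf G}}
\def\Had{{\bf H}}\def\I{{\bf I}}\def\K{{\bf K}}\def\M{{\bf M}}\def\N{{\bf N}}
\def\R{{\bf R}}\def\S{{\bf S}}\def\U{{\bf U}}\def\V{{\bf V}}\def\W{{\bf W}}
\def\X{{\bf X}}\def\Y{{\bf Y}}\def\Z{{\bf Z}}
\def\h{{\bf h}}\def\uu{{\bf u}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\TX{\tilde{\X}}\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\cO{\mathcal{O}}
\def\tr{\mathop{\mathrm{tr}}}\def\diag{\mathrm{diag}}\def\lmax{\lambda_{\max}}

\begin{document}
\title{A Short Proof of the Error Bound for\\ Fast Generalized Matrix Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
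\maketitle

\begin{abstract}
Sketching is a standard way to speed up matrix computations.
Ye, Wang, Zhang and Zhang showed that sketching on both sides solves the generalized matrix regression problem $\min_\X\|\A-\C\X\R\|_F$ to relative error $1+\epsilon$, with sketching sizes that grow only as $\epsilon^{-1/2}$ on a large class of inputs.
We give a simpler proof of their theorem, for all five kinds of sketching matrices and with the same orders of size, success probability and running time.
The argument consists of the normal equations, one second moment and Markov's inequality.
It asks so little of the sketching matrices that we can also prove the required properties directly.
The only results we import are the Golden--Thompson inequality and the tail bound for the smallest singular value of a Gaussian matrix.
\end{abstract}

\section{Introduction}

Many methods for approximating a large matrix first choose a column space and a row space, and then fit a small core matrix between them.
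CUR decomposition \citep{dmm08} and streaming SVD \citep{tyuc19} both work in this way.
The fitting step is the generalized matrix regression (GMR) problem
\begin{equation}\label{eq:gmr}
\min_{\X}\|\A-\C\X\R\|_F,
\end{equation}
in which $\A\in\RR^{m\times n}$, $\C\in\RR^{m\times c}$ and $\R\in\RR^{r\times n}$ are given.
Its exact solution $\C^\dagger\A\R^\dagger$ is expensive to form when $\A$ is large.

The Fast GMR method draws two independent sketching matrices $\S_C\in\RR^{s_c\times m}$ and $\S_R\in\RR^{s_r\times n}$ and solves the small problem
\begin{equation}\label{eq:sketched}
\min_{\X}\|\S_C(\A-\C\X\R)\S_R^T\|_F .
\end{equation}
The main theorem of \citet[Theorem~1]{ywzz19} says that this loses only a factor $1+\epsilon$ once $s_c/c$ and $s_r/r$ are of order $\max\{\epsilon^{-1/2},\epsilon^{-1}\rho^{-2}\}$, up to a term that does not depend on $\epsilon$.
The parameter $\rho$ is large when little of the optimal residual lies in the column space of $\C$ or in the row space of $\R$.
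Their proof chains three tail bounds for approximate matrix products, and it quotes a subspace embedding theorem and a matrix product theorem for each kind of sketch.

This paper gives a simpler proof of that theorem. Our contributions are the following.
\begin{enumerate}
\item We replace the chain of tail bounds by one inequality for second moments, applied first to the columns and then to the rows of the residual.
Both terms of the sketching size can be read off from the resulting display (Appendix~\ref{app:thm}).
\item We prove the two properties of sketching matrices that this argument uses (Appendix~\ref{app:lem}).
One is a variance computation. The other is only the lower half of a subspace embedding, which needs no combinatorial moment expansion even for OSNAP.
\item We recover the whole statement, with explicit constants.
This includes the stated size for the subsampled randomized Hadamard transform, which has no dependence on $m$ or $n$.
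\end{enumerate}

\paragraph{More Related Literature}
Sketching sizes of order $c/\epsilon$ and $r/\epsilon$ for GMR were obtained by \citet{yyz16}.
For Gaussian sketches, \citet[Lemma~A.4]{tyuc19} computed the expected squared error of the core matrix exactly.
Their formula is the closest precedent for our second moment bound, but its proof relies on rotational invariance.
More recently, \citet{ngdl26} analyzed a debiased version of the method for sampling matrices by leave-one-out arguments.
We know of no proof other than the original that covers the full theorem.

For ordinary least squares, the use of the normal equations with a lower singular value bound goes back to \citet{sarlos06} and \citet{dmms11}.
\citet{cemt25} study such one-sided bounds systematically under the name of subspace injections.
Second moment bounds for sketched products are classical \citep{dkm06,cw13}, and \citet{djssw19} use them for Kronecker products of independent sketches.

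Our treatment of the individual sketches also borrows known devices.
The count sketch argument is that of \citet{nn13}.
Lemma~\ref{lem:mgf} is a simple form of the matrix Bennett bound \citep{tropp12}, proved by the method of \citet{aw02}.
For OSNAP we couple the sketch to a matrix with independent entries and apply Jensen's inequality.
\citet[Section~2]{heidary26} uses this coupling for vectors with one nonzero entry, on the way to a much stronger two-sided theorem for stacked count sketches.
We use its version with $p$ nonzero entries.

\section{Preliminary}

We fix notation in Section~\ref{subsec:notation}.
In Section~\ref{subsec:sketch} we define the five kinds of sketching matrices and state the two properties that we need.

\subsection{Notation}\label{subsec:notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm and $\B^\dagger$ for the Moore--Penrose pseudoinverse.
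For symmetric matrices, $\preceq$ is the semidefinite order and $\lmax$ is the largest eigenvalue.
The diagonal part of a square matrix $\B$ is $\diag(\B)$.
If $\U\in\RR^{m\times k}$ has orthonormal columns, we denote its rows by $\uu_1^T,\dots,\uu_m^T$.
Thus $\sum_i\uu_i\uu_i^T=\I$, and the leverage scores $\|\uu_i\|^2$ add up to $k$.
A random sign is uniform on $\{1,-1\}$, and logarithms are natural.

\subsection{Matrix Sketching}\label{subsec:sketch}

We consider the following random matrices $\S\in\RR^{s\times m}$.

\paragraph{Leverage score sampling.}
Fix a probability vector with $q_i\ge\|\uu_i\|^2/(2k)$ for all $i$.
This allows the exact choice $q_i=\|\uu_i\|^2/k$ as well as approximate scores.
The rows of $\S$ are independent, and each equals ${\bf e}_i^T/\sqrt{sq_i}$ with probability $q_i$.

\paragraph{Gaussian projection.}
The entries of $\S$ are independent $\mathcal N(0,1/s)$ variables.

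\paragraph{Subsampled randomized Hadamard transform (SRHT).}
After padding the input with zeros, $m$ is a power of two.
Let $\Had\in\{1,-1\}^{m\times m}$ be the Walsh--Hadamard matrix, so that $\Had^T\Had=m\I$, and let $\D$ be diagonal with independent random signs.
The rows of $\S$ are drawn independently and uniformly from the rows of $\Had\D/\sqrt s$.

\paragraph{OSNAP and count sketch.}
The columns of an OSNAP matrix are independent.
Each is supported on a uniformly random set of $p\le s$ rows, where its entries are independent random signs divided by $\sqrt p$.
Count sketch is the case $p=1$.

\begin{table}[ht]
\caption{The size $s_0(k)$ sufficient for property 1. For OSNAP, $\gamma>0$ is any constant and $p\ge16/\gamma$, so $p=\cO(1)$ nonzero entries per column suffice. The constants are not optimized.}
\label{tb:size}
\begin{center}
\begin{tabular}{lcc}
\hline
{\bf Sketching} & $s_0(k)$ & Order\\ \hline
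Leverage Sampling & $32k\log(100k)$ & $k\log k$\\
Gaussian Projection & $400k$ & $k$\\
SRHT & $12800k\log(200k)$ & $k\log k$\\
Count Sketch & $800k^2$ & $k^2$\\
OSNAP & $64k(300k)^{\gamma/2}\log^2(300k)$ & $\cO(k^{1+\gamma})$\\ \hline
\end{tabular}
\end{center}
\end{table}

The next lemma is proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:sketch}
Let $\U\in\RR^{m\times k}$ have orthonormal columns, and let $\S\in\RR^{s\times m}$ be of any of the five kinds above.
If $s\ge s_0(k)$, then
\begin{equation}
\Pr\big\{\U^T\S^T\S\U\succeq\tfrac12\I\big\}\ge0.99. \tag{property 1}
\end{equation}
For every $s$ and every fixed $\x\in\RR^m$,
\begin{equation}
\EE\|\U^T\S^T\S\x\|^2\le\|\U^T\x\|^2+\frac{2k}{s}\|\x\|^2. \tag{property 2}
\end{equation}
\end{lemma}

\section{Fast Generalized Matrix Regression}

Algorithm~\ref{alg:gmr} solves the sketched problem~\eqref{eq:sketched} in closed form.
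The two sketches need not be of the same kind.
If leverage score sampling is used, the scores are those of an orthonormal basis for the range of $\C$ in the case of $\S_C$, and for the range of $\R^T$ in the case of $\S_R$.

\begin{algorithm}[ht]
\caption{Fast GMR \citep{ywzz19}.}
\label{alg:gmr}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\A$, $\C$, $\R$ and the sizes $s_c$, $s_r$.
\STATE Draw $\S_C\in\RR^{s_c\times m}$ and $\S_R\in\RR^{s_r\times n}$ independently, as in Section~\ref{subsec:sketch}.
\STATE Form $\S_C\C$, $\R\S_R^T$ and $\S_C\A\S_R^T$.
\STATE {\bf Output:} $\TX=(\S_C\C)^\dagger\,\S_C\A\S_R^T\,(\R\S_R^T)^\dagger$.
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis and Computation Complexity}

The following is Theorem~1 of \citet{ywzz19}, with explicit constants in place of the orders in their Table~2.

\begin{theorem}\label{thm:main}
Fix $\A\in\RR^{m\times n}$, $\C\in\RR^{m\times c}$, $\R\in\RR^{r\times n}$ and $0<\epsilon<1$. Put
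\begin{equation}\label{eq:rho}
\rho=\frac{\|\A-\C\C^\dagger\A\R^\dagger\R\|_F}
{\|(\I-\C\C^\dagger)\A\R^\dagger\R\|_F+\|\C\C^\dagger\A(\I-\R^\dagger\R)\|_F},
\end{equation}
with $\rho=\infty$ if the denominator vanishes. Suppose that
\begin{equation}\label{eq:sizes}
s_c\ge800\max\Big\{\frac{c}{\sqrt\epsilon},\frac{c}{\epsilon\rho^2}\Big\}+s_0(c),
\qquad
s_r\ge800\max\Big\{\frac{r}{\sqrt\epsilon},\frac{r}{\epsilon\rho^2}\Big\}+s_0(r),
\end{equation}
where $s_0$ is given in Table~\ref{tb:size}.
Then, with probability at least $0.95$, the output of Algorithm~\ref{alg:gmr} satisfies
\[
\|\A-\C\TX\R\|_F\le(1+\epsilon)\min_\X\|\A-\C\X\R\|_F .
\]
The algorithm runs in time $\cO(s_cc^2+s_rr^2+s_cs_r\min(c,r))+T_{\mathrm{sketch}}$, where $T_{\mathrm{sketch}}$ is the time spent on forming the three sketched matrices.
\end{theorem}

\begin{remark}
The original statement writes $\R\R^\dagger$ for the projector onto the row space of $\R$, which is $\R^\dagger\R$ in Eqn.~\eqref{eq:rho}.
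No assumption on the ranks of $\C$ and $\R$ is needed.
\end{remark}

\begin{remark}
The two terms in the maximum have a simple origin.
By property 2, each sketch adds a variance of relative size $\alpha$, where $\alpha$ is of order $c/s_c$ or $r/s_r$.
The part of the residual that lies outside both the column space of $\C$ and the row space of $\R$ affects the solution only through both sketches, at a cost of $\alpha^2$.
The rest needs only one sketch, but it carries at most a fraction $\rho^{-2}$ of the squared norm, so it costs $\alpha/\rho^2$.
The sizes in Eqn.~\eqref{eq:sizes} make both costs $\cO(\epsilon)$.
\end{remark}

\subsection{Comparison with Previous Work}

We keep the Pythagorean splitting of the error from \citet{ywzz19}, and we bound the same random matrix, called $\Z$ in Eqn.~\eqref{eq:normal}.
The proofs differ in three respects.

First, their Lemma~3 arrives at $\Z$ by substituting the SVDs of $\C$ and $\R$ into pseudoinverses of products.
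The normal equations give it at once.

Second, their Lemma~4 bounds $\Z$ by three tail bounds for approximate products, with separately tuned accuracies, and joins them by triangle inequalities.
Property 2 is additive over columns, so it can be applied on one side and then on the other inside a single expectation.
That lemma is thereby replaced by Eqn.~\eqref{eq:moment}.

Third, their Lemma~1 quotes two-sided embedding and product theorems for five kinds of sketches, among them the OSNAP theorem of \citet{nn13}, whose proof counts graphs in a high trace moment.
Our Lemma~\ref{lem:sketch} follows from two short lemmas and the Gaussian tail bound.
Moreover, the SRHT bounds quoted in their Table~1 contain logarithms of the ambient dimension, which are absent from the sizes claimed in their Table~2.
Such a logarithm is known to be removable from the embedding bound \citep{cnw16}. In our argument it never appears.

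\section{Conclusion}

We have proved the $(1+\epsilon)$ error bound for Fast GMR from the normal equations and a single second moment.
The proof applies to any two independent sketches that have the properties in Lemma~\ref{lem:sketch}, and we have verified these for leverage score sampling, Gaussian projection, SRHT, count sketch and OSNAP.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\C$ and $\R$ are nonzero.
Let $\U$ and $\V$ be orthonormal bases for the ranges of $\C$ and $\R^T$, and put $\N=\A-\U\U^T\A\V\V^T$.
Then $\U^T\N\V=0$, and Eqn.~\eqref{eq:rho} says that $\|\N\V\|_F+\|\U^T\N\|_F=\|\N\|_F/\rho$.
For any $\X$, the matrix $\Y=\U^T(\C\X\R-\A)\V$ satisfies
\begin{equation}\label{eq:split}
\A-\C\X\R=\N-\U\Y\V^T,
\qquad\text{so}\qquad
\|\A-\C\X\R\|_F^2=\|\N\|_F^2+\|\Y\|_F^2 .
\end{equation}
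The minimum is therefore at least $\|\N\|_F$, and it suffices to show that $\|\Y\|_F^2\le2\epsilon\|\N\|_F^2$ when $\X=\TX$.

\emph{Normal equations.}
Write $\K_C=\S_C^T\S_C$ and $\K_R=\S_R^T\S_R$.
The identities $\B^T\B\B^\dagger=\B^T=\B^\dagger\B\B^T$, valid for every $\B$, give $\C^T\K_C(\A-\C\TX\R)\K_R\R^T=0$.
Here we may replace $\C$ by $\U$ and $\R^T$ by $\V$, since their ranges agree.
By Eqn.~\eqref{eq:split},
\begin{equation}\label{eq:normal}
(\U^T\K_C\U)\,\Y\,(\V^T\K_R\V)=\Z,
\qquad\text{where}\quad\Z=\U^T\K_C\N\K_R\V .
\end{equation}

\emph{Second moment.}
By Eqn.~\eqref{eq:sizes}, both $2c/s_c$ and $2r/s_r$ are at most $\alpha=\min\{\sqrt\epsilon,\epsilon\rho^2\}/400$.
Condition on $\S_R$ and apply property 2 for $\S_C$ to each column of $\N\K_R\V$.
Then apply it for $\S_R$ to each row of $\U^T\N$ and of $\N$. This gives
\begin{equation}\label{eq:moment}
\begin{aligned}
\EE\|\Z\|_F^2
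&\le\EE\|\U^T\N\K_R\V\|_F^2+\alpha\,\EE\|\N\K_R\V\|_F^2\\
&\le\|\U^T\N\V\|_F^2+\alpha\|\U^T\N\|_F^2+\alpha\|\N\V\|_F^2+\alpha^2\|\N\|_F^2\\
&\le\Big(\frac{\alpha}{\rho^2}+\alpha^2\Big)\|\N\|_F^2
\;\le\;\frac{\epsilon}{300}\|\N\|_F^2 .
\end{aligned}
\end{equation}

By Markov's inequality, $\|\Z\|_F^2\le\frac\epsilon8\|\N\|_F^2$ except with probability $8/300<0.03$.
By property 1, both $\U^T\K_C\U\succeq\frac12\I$ and $\V^T\K_R\V\succeq\frac12\I$ except with probability $0.02$.
So, with probability at least $0.95$, Eqn.~\eqref{eq:normal} yields $\|\Y\|_F^2\le16\|\Z\|_F^2\le2\epsilon\|\N\|_F^2$.

\emph{Running time.}
The two pseudoinverses cost $\cO(s_cc^2+s_rr^2)$.
If $c\le r$, multiplying the three factors of $\TX$ from left to right costs $\cO(cs_cs_r+cs_rr)$, and $cs_rr\le s_rr^2$.
The case $r<c$ is symmetric.
\end{proof}

\section{Proof of Lemma~\ref{lem:sketch}}\label{app:lem}

We begin with two short lemmas. Throughout, $\U\in\RR^{m\times k}$ has orthonormal columns.

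\begin{lemma}\label{lem:var}
Let $\M$ be a random symmetric $m\times m$ matrix whose entries $M_{ij}$, $i\le j$, have mean zero and are uncorrelated.
If their variances are at most $v$ for $i<j$ and at most $2v$ for $i=j$, then $\EE\|\U^T\M\x\|^2\le2vk\|\x\|^2$ for every $\x\in\RR^m$.
\end{lemma}

\begin{proof}
We have $\U^T\M\x=\sum_{i<j}M_{ij}(x_j\uu_i+x_i\uu_j)+\sum_iM_{ii}x_i\uu_i$. The cross terms have mean zero, so
\[
\EE\|\U^T\M\x\|^2
\le v\sum_{i<j}\|x_j\uu_i+x_i\uu_j\|^2+2v\sum_ix_i^2\|\uu_i\|^2
\le2v\sum_{i,j}x_j^2\|\uu_i\|^2=2vk\|\x\|^2 .\qedhere
\]
\end{proof}

The second lemma uses the Golden--Thompson inequality, which states that $\tr e^{\B+\B'}\le\tr(e^{\B}e^{\B'})$ for real symmetric $\B$ and $\B'$ \citep{golden65,thompson65}.
The summands need only be bounded from above.
This is the reason that property 1 is easier than a two-sided embedding.

\begin{lemma}\label{lem:mgf}
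Let $b,L,\theta>0$, and let $\W_1,\dots,\W_s$ be independent random symmetric $k\times k$ matrices with $\EE\W_t=0$, $\W_t\preceq b\I$ and $\EE\W_t^2\preceq(L/s^2)\I$. Then
\[
\EE\exp\Big(\theta\lmax\Big(\sum_t\W_t\Big)\Big)\le k\exp\Big(\frac{L\theta^2e^{\theta b}}{2s}\Big).
\]
\end{lemma}

\begin{proof}
By Taylor's theorem, $e^{\theta w}\le1+\theta w+\frac12\theta^2e^{\theta b}w^2$ for all $w\le b$.
Hence $\EE e^{\theta\W_t}\preceq(1+a)\I$ with $a=L\theta^2e^{\theta b}/(2s^2)$.
Using Golden--Thompson and independence to remove one summand at a time, we get $\EE\tr\exp(\theta\sum_t\W_t)\le k(1+a)^s\le ke^{as}$.
The trace is at least $\exp(\theta\lmax(\sum_t\W_t))$.
\end{proof}

We now prove the two properties, starting with the second.

\begin{proof}[Proof of property 2]
It suffices to show that $\U^T\S^T\S\x$ has mean $\U^T\x$ and total variance at most $(2k/s)\|\x\|^2$.

For leverage score sampling, this vector is the average of $s$ independent copies of $x_i\uu_i/q_i$, with $i$ drawn from $q$.
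Since $q_i=0$ forces $\uu_i=0$, each copy has mean $\U^T\x$.
Its second moment is $\sum_{q_i>0}x_i^2\|\uu_i\|^2/q_i\le2k\|\x\|^2$.

For the other four kinds, we check that Lemma~\ref{lem:var} applies to $\M=\S^T\S-\I$ with $v=1/s$.
The diagonal of $\M$ is zero, except in the Gaussian case, where its entries are independent with mean zero and variance $2/s$.
For $i<j$, the entry $M_{ij}=\sum_tS_{ti}S_{tj}$ is a sum of $s$ uncorrelated terms with mean zero and variance $1/s^2$.
Finally, if $i<j$ and $\{i',j'\}\ne\{i,j\}$, then some index occurs an odd number of times among $i,j,i',j'$.
Negating that column preserves the law of $\S$ and negates $M_{ij}M_{i'j'}$, so this product has mean zero.
\end{proof}

\begin{proof}[Proof of property 1]
Put $\G=\U^T\S^T\S\U$. We must show that $\delta=\Pr\{\lmax(\I-\G)>\frac12\}$ is at most $0.01$.

\medskip\noindent\emph{Count sketch.}
Apply Lemma~\ref{lem:var} to $\M=\S^T\S-\I$, with $\x$ running over the columns of $\U$.
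This gives $\EE\|\G-\I\|_F^2\le2k^2/s$, so $\delta\le8k^2/s\le0.01$.

\medskip\noindent\emph{Gaussian projection.}
The $s\times k$ matrix $\S\U$ has independent $\mathcal N(0,1/s)$ entries.
For $t>0$, the smallest singular value of such a matrix is below $1-\sqrt{k/s}-t$ with probability at most $e^{-st^2/2}$ \citep[Theorem~II.13]{ds01}.
For $t=1/5$ and $s\ge400k$ this threshold is at least $3/4$, so $\delta\le e^{-8}$.

\medskip\noindent\emph{Leverage score sampling and SRHT.}
Suppose that $\G=\frac1s\sum_t\y_t\y_t^T$, where the $\y_t$ are independent copies of a vector $\y$ with $\EE\y\y^T=\I$ and $\EE\|\y\|^2\y\y^T\preceq L\I$ for some $L\ge1$.
Lemma~\ref{lem:mgf} applies to $\W_t=(\I-\y_t\y_t^T)/s$ with $b=1/s$.
Take $\theta=s/(4L)$, so that $e^{\theta b}\le2$. By Markov's inequality,
\begin{equation}\label{eq:iid}
\delta\le k\exp\big(-\theta/2+L\theta^2/s\big)=ke^{-s/(16L)} .
\end{equation}
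For leverage score sampling, $\y=\uu_i/\sqrt{q_i}$ has $\|\y\|^2\le2k$. So we may take $L=2k$, and $\delta\le0.01$.

For SRHT, condition on $\D$. Then $\y=\U^T\D\h$, where $\h^T$ is a uniformly random row of $\Had$, and $\EE[\y\y^T\mid\D]=\I$.
Since $(w-2k)w\le(w-k)^2$ for $w=\|\y\|^2$, we have
\[
\|\y\|^2\y\y^T\preceq2k\,\y\y^T+(\|\y\|^2-k)^2\,\I .
\]
Thus Eqn.~\eqref{eq:iid} holds conditionally, with $L=2k+\EE[(\|\y\|^2-k)^2\mid\D]$.
Unconditionally, $\z=\D\h$ is a vector of independent random signs.
Hence $\|\y\|^2-k=2\sum_{i<j}z_iz_j\uu_i^T\uu_j$ has second moment at most $2\|\U\U^T\|_F^2=2k$, and $\EE L\le4k$.
It follows that $L\le800k$ except with probability $0.005$, and $\delta\le0.005+ke^{-s/(12800k)}\le0.01$.

\medskip\noindent\emph{OSNAP.}
For a matrix $\B$ with $m$ columns, define
\[
F(\B)=\U^T\big(\diag(\B^T\B)-\B^T\B\big)\U .
\]
The columns of $\S$ are unit vectors, so $F(\S)=\I-\G$.

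We first couple $\S$ to a matrix $\S'$ with independent entries.
Independently for each column, draw $s$ random signs scaled by $p^{-1/2}$, a uniformly random ordering of the $s$ rows, and $\nu\sim\mathrm{Binomial}(s,p/s)$, all independent.
The column of $\S$ keeps the first $p$ entries in this ordering, the column of $\S'$ keeps the first $\nu$, and all other entries are set to zero.
The entries of $\S'$ are then independent and symmetric, each is nonzero with probability $p/s$, and each has variance $1/s$.
Given $\S$, the entries of $\S'$ outside the support of $\S$ have mean zero, and each nonzero entry of $\S$ is retained in $\S'$ with probability
\[
\kappa=\frac{\EE\min(\nu,p)}{p}=1-\frac{\EE|\nu-p|}{2p}\ge1-\frac1{2\sqrt p}\ge\frac12 .
\]
So $\EE[\S'\mid\S]=\kappa\S$.
The columns of $\S'$ remain independent given $\S$, and $F$ involves only inner products of distinct columns. Therefore
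\begin{equation}\label{eq:couple}
\EE[F(\S')\mid\S]=\kappa^2(\I-\G).
\end{equation}

Next, let $\z_1^T,\dots,\z_s^T$ be the rows of $\S'$ and put $\M_t=\diag(\z_t\z_t^T)-\z_t\z_t^T$.
Then $F(\S')$ is the sum of the independent mean zero matrices $\W_t=\U^T\M_t\U\preceq\I/p$.
Lemma~\ref{lem:var} applies to $\M_t$ with $v=1/s^2$, and taking $\x$ in the range of $\U$ gives $\EE\W_t^2\preceq(2k/s^2)\I$.
Since $\kappa^2\ge1/4$, Markov's inequality, Jensen's inequality with Eqn.~\eqref{eq:couple}, and Lemma~\ref{lem:mgf} give in turn
\[
\delta\le e^{-\theta/8}\,\EE e^{\theta\lmax(\kappa^2(\I-\G))}
\le e^{-\theta/8}\,\EE e^{\theta\lmax(F(\S'))}
\le k\exp\Big(-\frac\theta8+\frac{k\theta^2e^{\theta/p}}{s}\Big).
\]
Take $\theta=8\log(300k)$.
Since $p\ge16/\gamma$, we have $k\theta^2e^{\theta/p}\le s_0(k)\le s$, and so $\delta\le e/300<0.01$.
\end{proof}

\end{document}
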